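\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\pl}{\stackrel{p}{\succeq}}
\newcommand{\wm}{\stackrel{w}{\succeq}}
\newcommand{\rl}[1]{\stackrel{[#1]}{\succeq}}
\newcommand{\G}{\mathcal G}

\title{Sharp stochastic comparisons of series and parallel systems with proportional odds components and Archimedean dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

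\begin{document}
\maketitle

\begin{abstract}
We compare two series systems of $n$ components that follow the proportional odds model with a common baseline. The odds ratios are ordered in the $p$-larger sense and the Archimedean survival copulas are ordered pointwise. Panja, Kundu and Pradhan obtained the usual stochastic order when one of the generators is log-convex. We remove this assumption and find, for every $n$, the best possible lower bound for one survival function in terms of the other. The quantiles of the lifetimes stay ordered up to level $1-1/n$, and in general no further. The largest possible violation of the stochastic order is asymptotic to $(0.1267\ldots)/n^2$. This bound and the earlier theorem are special cases of one sharp inequality. For a common log-convex generator satisfying regularity and concavity conditions, we strengthen the conclusion to the reversed hazard rate order. We also determine the common generators for which the hazard rate order holds in every dimension. Dual results for parallel systems and applications are included.
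\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$, $n\ge2$, be component lifetimes. Connected in series, the components work until time $X_{1:n}=\min_iX_i$, and connected in parallel, until $X_{n:n}=\max_iX_i$. When the components are heterogeneous and dependent, one would like to rank two such systems from their marginal parameters while assuming little about the dependence.

In the proportional odds (PO) model \cite{benn,mo}, the odds that component $i$ survives are $\alpha_i>0$ times the baseline odds $\bar F/F$. Its survival function is therefore
\[
\bar F_{\alpha_i}(x)=\frac{\alpha_i\bar F(x)}{F(x)+\alpha_i\bar F(x)}.
\]
Dependence will be described by an Archimedean copula
\[
K_\varphi(\bu)=\varphi\big(\phi(u_1)+\cdots+\phi(u_n)\big),\qquad \phi=\varphi^{-1}.
\]
We write $X\sim PO(\bar F,\ba,\varphi)$ if $X=(X_1,\ldots,X_n)$ has these marginals and survival copula $K_\varphi$.

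Extremes of Archimedean samples under proportional hazards were compared by Li and Fang \cite{lif}, Fang et al.\ \cite{fang} and Li and Li \cite{lil}. Kundu et al.\ \cite{kundu} treated independent PO components. Our starting point is Theorem 3.1 of Panja, Kundu and Pradhan \cite{pkp}. For $X\sim PO(\bar F,\ba,\varphi_1)$ and $Y\sim PO(\bar F,\bb,\varphi_2)$, it states that
\begin{equation}\label{old}
\ba\pl\bb\quad\Longrightarrow\quad X_{1:n}\le_{st}Y_{1:n},
\end{equation}
provided that $\phi_2\circ\varphi_1$ is superadditive and one of the generators is log-convex. (The orders are defined in Section 2.) Their Theorem 3.2 dispenses with log-convexity, but requires weak supermajorization, which is stronger than the $p$-larger order. Variability orders for the same model are studied in \cite{pkp2}.

For general marginal families, Torrado \cite[Proposition 3.3]{tor} and Arab et al.\ \cite[Theorem 3.3]{arab} assume that the inverse generator composed with the marginal is convex in the parameter. Transferred from maxima to minima, with parameter $\log\alpha_i$, these criteria give (\ref{old}) when $w\mapsto\phi(1/(1+e^w))$ is convex on $\mathbb R$. This is weaker than log-convexity, but it is still a shape condition. It fails for the Gumbel--Barnett copulas and for every generator that reaches zero. To our knowledge, no earlier result describes what the $p$-larger order implies for an arbitrary generator.

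We answer this question. Superadditivity serves only to give $K_{\varphi_1}\le K_{\varphi_2}$, and the case $\ba=\bb$ shows that (\ref{old}) needs this inequality. Assuming only $K_{\varphi_1}\le K_{\varphi_2}$ and $\ba\pl\bb$, we prove that
\begin{equation}\label{new}
\bar F_{Y_{1:n}}(x)\ge\Lambda_n\big(\bar F_{X_{1:n}}(x)\big)\quad\text{for all }x.
\end{equation}
Here $\Lambda_n(a)=a$ for $a\ge1/n$, while for $0\le a<1/n$,
\begin{equation}\label{closed}
\Lambda_n(a)=\frac{(ns-n+1)_+^{\,n-1}}{1+s+\cdots+s^{n-1}},
\quad\text{where $s\in[0,1)$ solves}\quad
\frac{a}{1-a}=\frac{s^{n^2-1}}{1+s+\cdots+s^{n-2}}.
\end{equation}
The bound cannot be raised for any $n$ or any $a$. So log-convexity matters only after the reliability of the first system has fallen below $1/n$. Even there, the stochastic order can fail by only $O(n^{-2})$, and we find the exact asymptotic constant. We deduce (\ref{new}) from Theorem \ref{main}, a sharp inequality which also contains Theorems 3.1 and 3.2 of \cite{pkp}.

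We then strengthen the conclusion of (\ref{old}) for systems with a common generator. Theorem \ref{rh} gives the reversed hazard rate order for smooth log-convex generators with finite slope at zero and with $\varphi(1-\varphi)/\varphi'$ convex. For the Clayton copula with parameter $\theta>0$, this order holds in every dimension exactly when $\theta\le(1+\sqrt5)/2$. The hazard rate order holds in every dimension for just one family of copulas.

Section 2 collects the definitions and known facts that we use. Series systems are treated in Section 3 and parallel systems in Section 4. Section 5 contains applications.

\section{Preliminaries}

Throughout, ``increasing'' and ``decreasing'' are meant in the weak sense, and $x_{(1)}\le\cdots\le x_{(n)}$ are the ordered coordinates of a vector. The baseline $F$ is an absolutely continuous lifetime distribution, so it takes every value in $(0,1)$. Times with $F(x)\in\{0,1\}$ are trivial in all our comparisons and are ignored in the proofs. Quantiles are defined by $F^{-1}(\gamma)=\inf\{x:F(x)\ge\gamma\}$. For $y>0$ put $\ell_r(y)=(y^r-1)/r$ if $r\ne0$, and $\ell_0(y)=\log y$.

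\begin{definition}\normalfont
For $\boldsymbol x,\boldsymbol y\in\mathbb R^n$, weak supermajorization $\boldsymbol x\wm\boldsymbol y$ means that $\sum_{i\le j}x_{(i)}\le\sum_{i\le j}y_{(i)}$ for $j=1,\ldots,n$. For $\ba,\bb\in(0,\infty)^n$ we write $\ba\rl{r}\bb$ if
\[
(\ell_r(\alpha_1),\ldots,\ell_r(\alpha_n))\wm(\ell_r(\beta_1),\ldots,\ell_r(\beta_n)).
\]
\end{definition}
The case $r=1$ is weak supermajorization \cite{moa}, and $r=0$ is the $p$-larger order $\pl$ of \cite{bon}. The relation becomes weaker as $r$ decreases. Majorization after a change of scale is studied in general in \cite{bash}.

\begin{definition}\normalfont\cite{ss}
For lifetimes $U$ and $V$, we write $U\le_{st}V$ if $\bar F_U\le\bar F_V$. We write $U\le_{hr}V$, $U\le_{rhr}V$ or $U\le_{lr}V$ if, respectively, $\bar F_V/\bar F_U$, $F_V/F_U$ or the density ratio $f_V/f_U$ is increasing.
\end{definition}
The likelihood ratio order $\le_{lr}$ implies the hazard rate order $\le_{hr}$ and the reversed hazard rate order $\le_{rhr}$. Each of these implies the usual stochastic order $\le_{st}$.

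A \emph{generator} in dimension $n$ is a continuous $n$-monotone function $\varphi$ on $[0,\infty)$ with $\varphi(0)=1$ and $\varphi(\infty)=0$. These are exactly the functions that generate $n$-dimensional Archimedean copulas. They are also exactly the functions
\begin{equation}\label{will}
\varphi(t)=\mathbb E\,(1-t/Z)_+^{\,n-1},
\end{equation}
where $Z$ is a positive random variable \cite[Theorem 2.2 and Corollary 3.1]{mn}. A generator may reach zero, and $\phi$ denotes its inverse on $(0,1]$. The functions that are generators in every dimension are the completely monotone ones \cite[Proposition 2.4]{mn}. Being Laplace transforms, they are positive, log-convex, and smooth on $(0,\infty)$.

\begin{definition}\normalfont
For $0<\delta\le1/(n-1)$, let $\G_{n,\delta}$ be the class of generators in dimension $n$ for which $\varphi^\delta$ is convex. Let $\G_{n,0}$ be the class of log-convex generators in dimension $n$.
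\end{definition}
The class $\G_{n,\delta}$ contains $E_\delta(t)=(1-\delta t)_+^{1/\delta}$, where $E_0(t)=e^{-t}$ \cite[Example 2.3]{mn}. The inverse of $E_\delta$ on $(0,1]$ is $T_\delta=-\ell_\delta$.

\begin{lem}\label{maj}{\normalfont\cite[4.B.2, 3.A.4 and 3.A.8]{moa}}
\begin{enumerate}
\item[(i)] If $\boldsymbol x\wm\boldsymbol y$, then $\sum f(x_i)\ge\sum f(y_i)$ for every continuous decreasing convex function $f$ on an interval containing the coordinates.
\item[(ii)] Let $\zeta$ be symmetric and continuously differentiable on $\mathbb R^n$. Then $\zeta(-\log\ba)\ge\zeta(-\log\bb)$ for all $\ba\pl\bb$ if and only if $\partial_i\zeta(\bw)\ge\partial_j\zeta(\bw)\ge0$ whenever $w_i\ge w_j$.
\end{enumerate}
\end{lem}

\begin{lem}\label{super}{\normalfont\cite[Lemma A.1]{lif}}
Superadditivity of $\phi_2\circ\varphi_1$ implies $K_{\varphi_1}\le K_{\varphi_2}$.
\end{lem}

Part (i) of the next lemma is the known convexity property behind the lower bound for Archimedean copulas of McNeil and Ne\v slehov\'a \cite[Section 4]{mn}. We include the short proof.

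\begin{lem}\label{root}
(i) Every generator in dimension $n$ belongs to $\G_{n,1/(n-1)}$.

(ii) If $\varphi\in\G_{n,\delta}$, there is a decreasing function $k:(0,1)\to[0,\infty)$ such that $\phi(u)=\int_u^1k(y)y^{\delta-1}\,dy$.
\end{lem}
\begin{proof}
(i) By (\ref{will}), $\varphi(t)^{1/(n-1)}$ is the $L^{n-1}$ norm of $(1-t/Z)_+$, which is nonnegative and convex in $t$. Apply Minkowski's inequality.

(ii) On the interval where $\varphi>0$, the function $T_\delta\circ\varphi$ is continuous, concave and strictly increasing. Its inverse $G$ is continuous, convex and increasing, with $G(0)=0$ and $\phi=G\circ T_\delta$. Take $k=G'_+\circ T_\delta$.
\end{proof}

\section{Series systems with dependent and heterogeneous PO components}

For $X\sim PO(\bar F,\ba,\varphi)$ we have $\bar F_{X_{1:n}}(x)=K_\varphi(\bar F_{\alpha_1}(x),\ldots,\bar F_{\alpha_n}(x))$. Fix $0\le\delta\le1/(n-1)$ and $r>-1$, and write $T=T_\delta$, $E=E_\delta$. For $0<u<1$ define
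\[
L(u)=\ell_r\Big(\frac u{1-u}\Big),\qquad \omega(u)=u^{\delta-r}(1-u)^{1+r},\qquad u_*=\frac{(\delta-r)_+}{1+\delta}.
\]
The function $L$ is strictly increasing, and
\begin{equation}\label{dL}
\omega\,dL=u^{\delta-1}\,du=-dT.
\end{equation}
On $(u_*,1)$ the function $\omega$ decreases strictly to $0$. If $u_*>0$, it increases strictly from $0$ on $(0,u_*)$.

For $0<a\le p<1$, let $q=q(a,p)\in[a,p]$ be the solution of
\begin{equation}\label{q}
L(q)-L(a)=(n-1)\big(L(p)-L(q)\big),
\end{equation}
and put
\begin{equation}\label{Gam}
\Gamma(a,p)=E\big(nT(q)-(n-1)T(p)\big)=p\,E\big(nT(q/p)\big),\qquad
\Lambda(a)=\inf_{a\le p<1}\Gamma(a,p).
\end{equation}
Set $\Lambda(0)=0$ and $\Lambda(1)=1$. Note that $\Gamma(a,a)=a$. Since $\Gamma(a,p)$ increases with $a$ and the range of $p$ shrinks as $a$ grows, $\Lambda$ is increasing. The first lemma singles out the value of $p$ that will turn out to attain the infimum.

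\begin{lem}\label{pa}
Let $0<a<u_*$. There is a unique pair $(q,p)$ with $a<q<u_*<p<1$ that satisfies (\ref{q}) and $\omega(q)=\omega(p)$. For this pair and every real $\lambda$,
\begin{equation}\label{B}
B:=nT(q)-(n-1)T(p)-T(a)=\int_a^q(\lambda-\omega)\,dL+(n-1)\int_q^p(\omega-\lambda)\,dL.
\end{equation}
Moreover $B>0$, so that $\Gamma(a,p)=E(T(a)+B)<a$.
\end{lem}
\begin{proof}
For $q\in(0,u_*]$, let $p(q)\in[u_*,1)$ solve $\omega(p(q))=\omega(q)$. The function $nL(q)-(n-1)L(p(q))$ is continuous and strictly increasing. It is smaller than $L(a)$ at $q=a$ and larger than $L(a)$ at $q=u_*$. This gives the unique pair. In (\ref{B}) the coefficient of $\lambda$ vanishes by (\ref{q}), and the other terms are evaluated by (\ref{dL}). For $\lambda=\omega(q)$ both integrals are positive.
\end{proof}

Denote this value of $p$ by $p_a$, and put $p_a=a$ when $a\ge u_*$. The next lemma is the main step.

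\begin{lem}\label{key}
Let $\varphi\in\G_{n,\delta}$, and let $\bu,\bv\in(0,1)^n$ satisfy
\begin{equation}\label{uv}
(L(u_1),\ldots,L(u_n))\wm(L(v_1),\ldots,L(v_n)).
\end{equation}
If $a=K_\varphi(\bu)>0$, then $K_\varphi(\bv)\ge\Gamma(a,p_a)$.
\end{lem}
\begin{proof}
Let $M(y)=\#\{i:u_i\le y\}$, $N(y)=\#\{i:v_i\le y\}$ and $m=\min_iu_i$. We have $a\le m\le\min_iv_i$. Hence $M=N=0$ on $(0,m)$, $M\ge1$ on $[m,1)$, and
\begin{equation}\label{NM}
N-M\le n-1\quad\text{on }(0,1).
\end{equation}
By Lemma \ref{root}(ii) and (\ref{dL}), $\phi(u)=\int_u^1k\omega\,dL$. Since $a>0$, we have $\phi(a)=\sum\phi(u_i)$. Therefore
\begin{equation}\label{bal}
\int_a^1k\omega\,(M-1)\,dL=0,\qquad
D:=\sum_{i=1}^n\phi(v_i)-\phi(a)=\int_a^1k\omega\,(N-M)\,dL.
\end{equation}
Let $\chi$ be nonnegative and decreasing on $[a,1)$. Then $f(L(u))=-\int_a^u\chi\,dL$ defines a decreasing convex function $f$, and Lemma \ref{maj}(i) gives
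\begin{equation}\label{chi}
\int_a^1\chi\,(N-M)\,dL=\sum_{i=1}^nf(L(v_i))-\sum_{i=1}^nf(L(u_i))\le0.
\end{equation}
If $a\ge u_*$, we may take $\chi=k\omega$. Then $D\le0$, so $K_\varphi(\bv)\ge a$, as claimed.

Now let $a<u_*$. Take $q,p,B$ from Lemma \ref{pa} and put $\lambda=\omega(q)=\omega(p)$. Let $\hat\omega$ equal $\lambda$ on $[a,p]$ and $\omega$ on $[p,1)$. Then
\[
D=\int_a^1k\hat\omega\,(N-M)\,dL+\int_a^qk(\lambda-\omega)(M-N)\,dL+\int_q^pk(\omega-\lambda)(N-M)\,dL.
\]
Since $k\hat\omega$ is decreasing, the first integral is nonpositive by (\ref{chi}). Also $\omega\le\lambda$ on $[a,q]$ and $\omega\ge\lambda$ on $[q,p]$. Using $N\ge0$ and (\ref{NM}), we obtain
\begin{equation}\label{D}
D\le\int_a^qk(\lambda-\omega)M\,dL+(n-1)\int_q^pk(\omega-\lambda)\,dL.
\end{equation}
We remove the factor $M$ by a sign-change argument of Chebyshev type. Let $\eta=\lambda/\omega-1$ on $[a,q]$ and $\eta=0$ on $[q,1)$. This function is decreasing, while $M-1$ is negative on $[a,m)$ and nonnegative on $[m,1)$. Thus $(\eta-\eta(m))(M-1)\le0$ on $[a,1)$. By the first identity in (\ref{bal}),
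\[
\int_a^qk(\lambda-\omega)(M-1)\,dL=\int_a^1k\omega\,\big(\eta-\eta(m)\big)(M-1)\,dL\le0.
\]
So (\ref{D}) remains true with $M$ replaced by $1$. As $k\le k(a)$ on $[a,1)$, it follows from (\ref{B}) that $D\le k(a)B$.

Put $b=\Gamma(a,p)<a$. There is nothing to prove if $b=0$. Otherwise $T(b)-T(a)=B$. Since $k\ge k(a)$ on $[b,a]$,
\[
\phi(b)-\phi(a)=\int_b^ak\omega\,dL\ge k(a)B\ge D.
\]
Hence $\sum\phi(v_i)\le\phi(b)$, that is, $K_\varphi(\bv)\ge b$.
\end{proof}

We can now compare two series systems.

\begin{thm}\label{main}
Let $0\le\delta\le1/(n-1)$ and $r>-1$. Let $X\sim PO(\bar F,\ba,\varphi_1)$ and $Y\sim PO(\bar F,\bb,\varphi_2)$, where $K_{\varphi_1}\le K_{\varphi_2}$, at least one of $\varphi_1,\varphi_2$ lies in $\G_{n,\delta}$, and $\ba\rl r\bb$.
\begin{enumerate}
\item[(i)] For all $x$, $\ \bar F_{Y_{1:n}}(x)\ge\Lambda\big(\bar F_{X_{1:n}}(x)\big)$.
\item[(ii)] $\Lambda(a)=a$ for $a\ge u_*$, and $\Lambda(a)=\Gamma(a,p_a)<a$ for $0<a<u_*$.
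\item[(iii)] The bound is best possible. Fix $a\in(0,1)$ and a time $x$ with $0<F(x)<1$. The infimum of $\bar F_{Y_{1:n}}(x)$ over all such pairs of systems with $\bar F_{X_{1:n}}(x)=a$ equals $\Lambda(a)$. This remains true if we require $\varphi_1=\varphi_2$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $\tau=\bar F(x)/F(x)$, $u_i=\bar F_{\alpha_i}(x)$ and $v_i=\bar F_{\beta_i}(x)$. Then
\[
L(u_i)=\ell_r(\tau\alpha_i)=\tau^r\ell_r(\alpha_i)+\ell_r(\tau),
\]
and similarly for $v_i$. So $\ba\rl r\bb$ is equivalent to (\ref{uv}), and every pair $\bu,\bv$ satisfying (\ref{uv}) arises in this way. By Lemma \ref{key}, $K_\varphi(\bv)\ge\Lambda(K_\varphi(\bu))$ for all $\varphi\in\G_{n,\delta}$, the case $K_\varphi(\bu)=0$ being trivial. If $\varphi_1\in\G_{n,\delta}$, then
\[
K_{\varphi_2}(\bv)\ge K_{\varphi_1}(\bv)\ge\Lambda(K_{\varphi_1}(\bu)).
\]
If $\varphi_2\in\G_{n,\delta}$, then, because $\Lambda$ is increasing,
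\[
K_{\varphi_2}(\bv)\ge\Lambda(K_{\varphi_2}(\bu))\ge\Lambda(K_{\varphi_1}(\bu)).
\]
This proves (i).

Next fix $0<a<p<1$. For $\varepsilon>0$ define
\begin{equation}\label{ext}
\varphi_\varepsilon(t)=pE(t)+(1-p)E(t/\varepsilon).
\end{equation}
This mixture of generators is a generator. It lies in $\G_{n,\delta}$ by Minkowski's inequality if $\delta>0$, and by H\"older's inequality if $\delta=0$. As $\varepsilon\to0$, $\varphi_\varepsilon\to pE$ locally uniformly on $(0,\infty)$.

Let $0<u\le p$. Then $\varphi_\varepsilon(T(u/p))\ge u$, while for each $t>T(u/p)$ we have $\varphi_\varepsilon(t)<u$ for small $\varepsilon$. Hence $\phi_\varepsilon(u)\to T(u/p)$. This convergence is locally uniform on $(0,p]$, because the functions are monotone and the limit is continuous. In particular $\phi_\varepsilon(p)\to0$. For small $\varepsilon$ we may therefore set
\[
a_\varepsilon=\varphi_\varepsilon\big(\phi_\varepsilon(a)-(n-1)\phi_\varepsilon(p)\big),\qquad q_\varepsilon=q(a_\varepsilon,p),
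\]
and we have $a_\varepsilon\to a$ and $q_\varepsilon\to q=q(a,p)<p$. The vectors $\bu=(a_\varepsilon,p,\ldots,p)$ and $\bv=(q_\varepsilon,\ldots,q_\varepsilon)$ satisfy (\ref{uv}), since $L(q_\varepsilon)$ is the mean of the $L(u_i)$. Furthermore,
\[
K_{\varphi_\varepsilon}(\bu)=a,\qquad K_{\varphi_\varepsilon}(\bv)\to pE\big(nT(q/p)\big)=\Gamma(a,p).
\]
Thus the infimum in (iii) is at most $\Gamma(a,p)$, and Lemma \ref{key} shows that $\Gamma(a,p)\ge\Gamma(a,p_a)$. Both statements extend to $p=a$ by continuity. The first, together with (i), proves (iii). The second gives $\Lambda(a)=\Gamma(a,p_a)$, and (ii) follows from Lemma \ref{pa}.
\end{proof}

\begin{coro}\label{full}
Under the assumptions of Theorem \ref{main}, $X_{1:n}\le_{st}Y_{1:n}$ if $r\ge\delta$. If $-1<r<\delta$, some pair of systems satisfies the assumptions and violates this order.
\end{coro}

\begin{remark}\normalfont
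By Lemma \ref{super}, the case $r=\delta=0$ gives Theorem 3.1 of \cite{pkp}. By Lemma \ref{root}(i), the choice $\delta=1/(n-1)$ imposes no shape condition on the generators. Then $r=1$ gives Theorem 3.2 of \cite{pkp}, and the corollary lowers the exponent to $r=1/(n-1)$. For example, $\ba=(1,4,25)$ and $\bb=(4,9,9)$ satisfy $\ba\rl{1/2}\bb$, but not $\ba\wm\bb$.
\end{remark}

We now specialize to the $p$-larger order with arbitrary generators.

\begin{thm}\label{free}
Let $X\sim PO(\bar F,\ba,\varphi_1)$ and $Y\sim PO(\bar F,\bb,\varphi_2)$, where $K_{\varphi_1}\le K_{\varphi_2}$ and $\ba\pl\bb$.
\begin{enumerate}
\item[(i)] Inequality (\ref{new}) holds, and it is best possible in the sense of Theorem \ref{main}(iii).
\item[(ii)] $F_{X_{1:n}}^{-1}(\gamma)\le F_{Y_{1:n}}^{-1}(\gamma)$ for $0<\gamma\le1-1/n$. For each $\gamma\in(1-1/n,1)$, this fails for some such pair with a common generator.
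\item[(iii)] Let $\Delta_n$ be the supremum of $\bar F_{X_{1:n}}(x)-\bar F_{Y_{1:n}}(x)$ over all $x$ and all such pairs. Then $\Delta_2=1/9$, $\Delta_n\le2e^{-2}(n-2)^{-2}$ for $n\ge3$, and
\[
\lim_{n\to\infty}n^2\Delta_n=W^2(1+W)^2=0.1267\ldots,\qquad\text{where }We^W=e^{-1}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{root}(i), Theorem \ref{main} applies with $r=0$ and $\delta=1/(n-1)$. Then $u_*=1/n$, $L(u)=\log(u/(1-u))$ and $\omega(u)=u^\delta(1-u)$.

(i) For $0<a<1/n$, take $q,p$ from Lemma \ref{pa} and put $s=(q/p)^\delta\in(0,1)$. The equation $\omega(q)=\omega(p)$ reads $1-p=s(1-q)$. With $q=ps^{n-1}$, it gives
\[
p=\frac1{1+s+\cdots+s^{n-1}},\qquad L(q)-L(p)=n\log s.
\]
By (\ref{q}), $L(a)=L(p)+n^2\log s$. This is the equation for $s$ in (\ref{closed}), whose right side is strictly increasing in $s$. By (\ref{Gam}), $\Lambda(a)=p(ns-n+1)_+^{n-1}=\Lambda_n(a)$.

(ii) Let $\gamma\le1-1/n$. If $F_{X_{1:n}}(x)<\gamma$, then $\bar F_{X_{1:n}}(x)>1/n$, so $F_{Y_{1:n}}(x)<\gamma$ by (i). This orders the quantiles. Now let $\gamma>1-1/n$. Then $\Lambda_n(1-\gamma)<1-\gamma$. Since $\Lambda_n$ is continuous, $\Lambda_n(a)<1-\gamma$ for some $a\in(1-\gamma,1)$. By sharpness, some pair with a common generator has $\bar F_{Y_{1:n}}(x)<1-\gamma<\bar F_{X_{1:n}}(x)$ at some time $x$. Then $F_{Y_{1:n}}^{-1}(\gamma)\le x<F_{X_{1:n}}^{-1}(\gamma)$.

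(iii) By (i), $\Delta_n=\sup_{0<a<1/n}(a-\Lambda_n(a))$. For $n=2$, formula (\ref{closed}) gives
\[
a-\Lambda_2(a)=\frac{\min\{s,1-s\}^3}{1+s^3}.
\]
The maximum is $1/9$, attained at $s=1/2$.

Let $n\ge3$. We use the coordinate $z=L(1/n)-L(u)$, so that $u=1/(1+(n-1)e^z)$. Put $\Omega_n(z)=\omega(1/n)-\omega(u)\ge0$. Then
\begin{equation}\label{Om}
\Omega_n(0)=0,\qquad\Omega_n'(z)=\delta\,\omega(u)(1-nu).
\end{equation}
Let $y>z_q>0>z_p$ be the coordinates of $a,q,p$. By (\ref{q}), $(n-1)(z_q-z_p)=y-z_q\le y$. Taking $\lambda=\omega(1/n)$ in (\ref{B}) gives
\begin{equation}\label{B2}
B=\int_{z_q}^y\Omega_n(z)\,dz-(n-1)\int_{z_p}^{z_q}\Omega_n(z)\,dz.
\end{equation}
For $z\ge0$ we have $\Omega_n'(z)\le\delta\omega(1/n)=n^{-1-\delta}$. Hence $B\le n^{-1-\delta}y^2/2$. Since $E$ is convex, $E'(T(a))=-a^{1-\delta}$ and $a\le e^{-y}/(n-1)$, we get
\begin{equation}\label{tail}
a-\Lambda_n(a)\le a^{1-\delta}B\le\frac{y^2e^{-(1-\delta)y}}{2(n-1)^2}\le\frac{2e^{-2}}{(n-2)^2}.
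\end{equation}

Now let $n\to\infty$. Uniformly for $z$ in bounded subsets of $\mathbb R$, we have $nu\to e^{-z}$ and $\omega(u)\to1$. So (\ref{Om}) gives $n\Omega_n(z)\to z-1+e^{-z}$, with the same uniformity. The limits that follow are uniform for bounded $y$. Since $z_p,z_q\to0$, the term subtracted in (\ref{B2}) is at most $y\max_{[z_p,z_q]}\Omega_n=o(1/n)$. Thus
\[
nB\to1-y+y^2/2-e^{-y}.
\]
Also $\Lambda_n(a)=a(1-\delta Ba^{-\delta})_+^{1/\delta}$, where $a^\delta\to1$ and $B\to0$. Hence $a-\Lambda_n(a)=aB(1+o(1))$, and
\[
n^2\big(a-\Lambda_n(a)\big)\to J(y):=e^{-y}\big(1-y+y^2/2-e^{-y}\big).
\]
By (\ref{tail}), the left side is at most $2y^2e^{-y/2}$ for all $n\ge3$ and all $y>0$. Therefore $n^2\Delta_n\to\max_{y>0}J(y)$. Finally,
\[
J'(y)=\tfrac12e^{-y}\big(4e^{-y}-(y-2)^2\big).
\]
This is positive on $(0,2]$ and changes sign once on $(2,\infty)$, at $y=2+2W$. There $e^{-y}=W^2$ and $J(y)=W^2(1+W)^2$.
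\end{proof}

The worst case for two components can be written down explicitly.

\begin{counterexample}\normalfont
Take $\ba=(1/8,2)$, $\bb=(1/2,1/2)$ and the common generator $\varphi(t)=\frac23(1-t)_++\frac13(1-t/\varepsilon)_+$, where $0<\varepsilon<1/4$. Then $\ba\pl\bb$. At a baseline median $x$, the component reliabilities are $(1/9,2/3)$ and $(1/3,1/3)$. We have $\phi(1/9)=5/6$, $\phi(2/3)=\varepsilon/(1+2\varepsilon)$ and $\phi(1/3)=1/2$. Hence
\[
\bar F_{X_{1:2}}(x)=\frac{1-4\varepsilon}{9(1+2\varepsilon)},\qquad\bar F_{Y_{1:2}}(x)=0,
\]
and the difference tends to $1/9$ as $\varepsilon\to0$.
\end{counterexample}

We turn to stronger orders. In the rest of this section the two systems have a common generator $\varphi$, which is positive and twice continuously differentiable on $(0,\infty)$. We say that $\varphi$ has property $RH_n$ if
\[
\ba\pl\bb\quad\Longrightarrow\quad X_{1:n}\le_{rhr}Y_{1:n}
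\]
for all $X\sim PO(\bar F,\ba,\varphi)$ and $Y\sim PO(\bar F,\bb,\varphi)$ with $n$ components. Property $H_n$ is defined in the same way with $\le_{hr}$. As in \cite[Theorems 3.3 and 4.2]{pkp}, we differentiate the relevant rate and express the result through
\[
h=-\frac{\varphi(1-\varphi)}{\varphi'}.
\]
This function is positive on $(0,\infty)$, and $h(0+)=0$. Put $Q=-\varphi'/(1-\varphi)=\varphi/h$ and $R=-\varphi'/\varphi=(1-\varphi)/h$. Then
\begin{equation}\label{kr}
\kappa:=-\frac{Q'}Q=\frac{1-\varphi+h'}h,\qquad\rho:=-\frac{R'}R=\frac{h'-\varphi}h.
\end{equation}
In particular, $\varphi$ is log-convex if and only if $h'\ge\varphi$.

\begin{lem}\label{crit}
For $\boldsymbol z\in(0,\infty)^n$, let $S=\sum z_i$, $c=\kappa(S)\sum h(z_i)$ and $d=\rho(S)\sum h(z_i)$. Property $RH_n$ holds if and only if, for all $\boldsymbol z$ and whenever $z_i\ge z_j$,
\begin{equation}\label{crh}
h(z_i)\big(c-h'(z_i)\big)\ge h(z_j)\big(c-h'(z_j)\big)\ge0.
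\end{equation}
Property $H_n$ holds if and only if, for all $\boldsymbol z$ and whenever $z_i\ge z_j$,
\begin{equation}\label{chr}
h(z_i)\big(h'(z_i)-d\big)\ge h(z_j)\big(h'(z_j)-d\big)\ge0.
\end{equation}
\end{lem}
\begin{proof}
The variable $t=\log(F(x)/\bar F(x))$ increases with $x$ and ranges over $\mathbb R$. Put $w_i=t-\log\alpha_i$ and $z_i=\phi(1/(1+e^{w_i}))$. The map $w_i\mapsto z_i$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$, with derivative $h(z_i)$. Since $\bar F_{X_{1:n}}=\varphi(S)$,
\[
\frac d{dt}\log F_{X_{1:n}}=Q(S)\sum_ih(z_i)=:\tilde H(\bw),\qquad
-\frac d{dt}\log\bar F_{X_{1:n}}=R(S)\sum_ih(z_i)=:H(\bw).
\]
The $p$-larger order is unchanged when both vectors are multiplied by $e^{-t}$. So $RH_n$ and $H_n$ are the property in Lemma \ref{maj}(ii) for $\zeta=-\tilde H$ and $\zeta=H$, respectively. It remains to note that
\[
-\partial_i\tilde H=Q(S)h(z_i)\big(c-h'(z_i)\big),\qquad\partial_iH=R(S)h(z_i)\big(h'(z_i)-d\big).
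\]
\end{proof}

\begin{thm}\label{rh}
Let $\varphi$ be a positive generator in dimension $n$, twice continuously differentiable on $(0,\infty)$. Suppose that $\varphi'(0+)$ is finite and $\varphi(1-\varphi)/\varphi'$ is convex. Then $RH_n$ holds if and only if $\varphi$ is log-convex.
\end{thm}
\begin{proof}
The function $h$ is positive and concave on $(0,\infty)$, hence increasing and subadditive. Since $\varphi'(0+)$ is finite, $h(z)/z\to1$ as $z\to0$. So $h'(0+)=1$ and $h'\le1$.

If $\varphi$ is log-convex, then $\kappa>0$ and
\[
c\ge\kappa(S)h(S)=1-\varphi(S)+h'(S)\ge1.
\]
Thus $h$ and $c-h'$ are both nonnegative and increasing, and (\ref{crh}) follows.

Conversely, (\ref{crh}) gives $c\ge h'(z_2)$. Letting $z_2,\ldots,z_n\to0$, we get $1-\varphi(z_1)+h'(z_1)\ge1$ for every $z_1>0$. So $\varphi$ is log-convex.
\end{proof}

\begin{remark}\normalfont
The Ali--Mikhail--Haq generators $\varphi(z)=(1-\theta)/(e^z-\theta)$, $0\le\theta<1$, are completely monotone, have finite slope at zero, and have $h(z)=1-e^{-z}$. So they have property $RH_n$ for every $n$. The case $\theta=0$ is that of independent components.
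\end{remark}

Concavity of $h$ is not necessary for $RH_n$, as the Clayton family shows.

\begin{thm}\label{clay}
Let $\varphi(z)=(1+z)^{-1/\theta}$, $\theta>0$. Then $RH_n$ holds for every $n\ge2$ if and only if $\theta\le(1+\sqrt5)/2$.
\end{thm}
\begin{proof}
Here
\[
h=\theta(1+z)(1-\varphi),\quad h'=1+(\theta-1)(1-\varphi),\quad hh''=(\theta-1)\varphi(1-\varphi),\quad\kappa=\frac{1+\theta(1-\varphi)}h.
\]
Suppose that $RH_n$ holds for every $n$. Fix $0<z_1<S$, take $z_2=\cdots=z_n=(S-z_1)/(n-1)$, and let $n\to\infty$ in the inequality $h'(z_1)\le c$. This gives
\[
h'(z_1)\le\kappa(S)\big(h(z_1)+S-z_1\big).
\]
Letting $S\to\infty$ and then $z_1\to\infty$ yields $\theta\le1+1/\theta$, that is, $\theta\le(1+\sqrt5)/2$.

For the converse, Theorem \ref{rh} covers $\theta\le1$. So let $1<\theta\le(1+\sqrt5)/2$. Assume that $z_1=\max_iz_i$, and put $u=\varphi(z_1)$ and $v=\varphi(S)\le u$. As $h'\ge1$, we have $\sum h(z_i)\ge h(z_1)+S-z_1$. Hence
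\[
c\ge\frac{1+\theta(1-v)}{\theta(1-v)}\Big[1-\Big(\frac vu\Big)^\theta\big(1-\theta(1-u)\big)\Big].
\]
If $\theta(1-u)\ge1$, this gives $c\ge1+1/\theta$. Otherwise we use Bernoulli's inequality in the form $(v/u)^\theta\le v/(v+\theta(u-v))$, and obtain
\[
c\ge\frac{u\,(1+\theta(1-v))}{v+\theta(u-v)}.
\]
The right side is a fractional linear function of $v$ with no pole in $[0,u]$, so its minimum on this interval is at an endpoint. In both cases, therefore,
\[
c\ge1+\min\{1/\theta,\ \theta(1-u)\}\ge1+(\theta-1)(1-u^2).
\]
The last step uses $1/\theta\ge\theta-1$ and $\theta\ge2(\theta-1)$. For $0<z\le z_1$ we have $\varphi(z)\ge u$, and so
\[
c-h'(z)\ge(\theta-1)\varphi(z)(1-\varphi(z))=h(z)h''(z)\ge0.
\]
With $c$ held fixed, the derivative of $h(c-h')$ is $h'(c-h')-hh''$. This is nonnegative on $(0,z_1]$, because $h'\ge1$. So $h(c-h')$ is nonnegative and increasing there, which proves (\ref{crh}).
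\end{proof}

The hazard rate order is much more restrictive. The copulas that appear below form family (4.2.12) in \cite{nel}.

\begin{thm}\label{hr}
For a completely monotone generator $\varphi$, property $H_n$ holds for every $n\ge2$ if and only if
\[
\varphi(z)=\frac1{1+Cz^{1/b}}\quad\text{for some }C>0,\ b\ge1.
\]
For these generators, $\ba\pl\bb$ also implies $X_{1:n}\le_{lr}Y_{1:n}$.
\end{thm}
\begin{proof}
Suppose that $H_n$ holds for every $n$. Since $\varphi$ is log-convex, $\rho\ge0$ and $h'\ge\varphi>0$. Put $\mu=\limsup_{S\to\infty}S\rho(S)$. From $R\le1/h$ we get $\int_1^S\rho\ge\log h(S)+\log R(1)$. Consequently, for $\sigma>0$,
\begin{equation}\label{mu}
\liminf_{S\to\infty}S^{-\sigma}h(S)>0\quad\Longrightarrow\quad\mu\ge\sigma.
\end{equation}
For $n=2$ and $z_1\ge z_2$, inequality (\ref{chr}) gives
\[
h(z_1)h'(z_1)-h(z_2)h'(z_2)\ge d\,\big(h(z_1)-h(z_2)\big)\ge0.
\]
So $(h^2)'$ is positive and increasing, and (\ref{mu}) shows that $\mu\ge1/2$.

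Fix $z,y>0$. For large $S$, take $n-1=\lfloor(S-z)/y\rfloor$, $z_1=z$, and $z_2=\cdots=z_n=y_S:=(S-z)/(n-1)$. By (\ref{chr}),
\[
h'(z)\ge d\ge\rho(S)(S-z)\,\frac{h(y_S)}{y_S}.
\]
Since $y_S\to y$ as $S\to\infty$, it follows that $h'(z)\ge\mu h(y)/y$. Thus $b:=\inf h'$ is positive and $h(y)\ge by$ for all $y$. Now (\ref{mu}) gives $\mu\ge1$, whence $b\ge h(y)/y\ge b$. So $h(y)=by$. The derivative of $\log((1-\varphi)/\varphi)$ is $1/h$, and integration gives the stated form of $\varphi$. The inequality $h'\ge\varphi$ forces $b\ge1$.

Conversely, let $\varphi$ have this form. Then $\phi(u)=((1-u)/(Cu))^b$. So $X_{1:n}$ and $Y_{1:n}$ follow the PO model with parameters $\alpha_0=(\sum\alpha_i^{-b})^{-1/b}$ and $\beta_0=(\sum\beta_i^{-b})^{-1/b}$. If $\ba\pl\bb$, then Lemma \ref{maj}(i) with $f(t)=e^{-bt}$ gives $\alpha_0\le\beta_0$. The density ratio
\[
\frac{f_{Y_{1:n}}}{f_{X_{1:n}}}=\frac{\beta_0}{\alpha_0}\Big(\frac{F/\bar F+\alpha_0}{F/\bar F+\beta_0}\Big)^2
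\]
is then increasing. This proves the likelihood ratio order, and hence $H_n$.
\end{proof}

\section{Parallel systems with dependent and heterogeneous PO components}

As in \cite[Section 4]{pkp}, we now let the Archimedean copula join the marginal distribution functions. Write $X\sim PO^*(\bar F,\ba,\varphi)$ for this model, so that
\[
F_{X_{n:n}}(x)=K_\varphi(F_{\alpha_1}(x),\ldots,F_{\alpha_n}(x)).
\]
The odds of failure of component $i$ are $\alpha_i^{-1}F/\bar F$. The results of Section 3 therefore transfer with $\ba^{-1}=(1/\alpha_1,\ldots,1/\alpha_n)$ in place of $\ba$. They complement the results for parallel systems in \cite{pkp}, which assume $\ba\wm\bb$ and a log-concave generator.

\begin{thm}\label{par}
Let $X\sim PO^*(\bar F,\ba,\varphi_1)$ and $Y\sim PO^*(\bar F,\bb,\varphi_2)$, where $K_{\varphi_1}\le K_{\varphi_2}$ and $\ba^{-1}\pl\bb^{-1}$.
\begin{enumerate}
\item[(i)] $F_{Y_{n:n}}(x)\ge\Lambda_n(F_{X_{n:n}}(x))$ for all $x$, and this bound is best possible. In particular, $F_{Y_{n:n}}^{-1}(\gamma)\le F_{X_{n:n}}^{-1}(\gamma)$ for $1/n\le\gamma<1$.
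\item[(ii)] If $\varphi_1=\varphi_2$ has property $RH_n$, then $Y_{n:n}\le_{hr}X_{n:n}$.
\end{enumerate}
\end{thm}
\begin{proof}
With $t=\log(F(x)/\bar F(x))$, we have $F_{\alpha_i}(x)=1/(1+e^{-t-\log(1/\alpha_i)})$. So $F_{X_{n:n}}$ at $t$ equals the survival function at $-t$ of the series system with parameters $\ba^{-1}$ and generator $\varphi_1$. The same holds for $Y$. The bound in (i) and its sharpness now follow from Theorem \ref{free}(i). Evaluating the bound at $x=F_{X_{n:n}}^{-1}(\gamma)$ orders the quantiles. Under $RH_n$, the same reflection shows that $\bar F_{Y_{n:n}}/\bar F_{X_{n:n}}$ is decreasing, which is (ii).
\end{proof}

\section{Applications}

Every positive vector $\ba$ is $p$-larger than the constant vector whose entries equal its geometric mean. So a heterogeneous series system can be compared with the homogeneous system that has this mean as its odds ratio and has the same Archimedean survival copula. By Theorem \ref{free}, the heterogeneous system never has the larger median life, whatever the generator. With ten components, the quantiles are ordered up to level $0.9$, and at no time can the heterogeneous system be more reliable by as much as $0.005$. Using these statements does not require estimating the generator.

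The shock model of \cite[Section 5]{pkp} is covered as well. Multiply each $X_i$ by a Bernoulli indicator, the indicators being independent of $X$, and let $X^*_{1:n}$ be the minimum of the products. Let $\pi_X$ be the probability that all the indicators equal one. Define $Y^*_{1:n}$ and $\pi_Y$ in the same way. For $x\ge0$ we have $P(X^*_{1:n}>x)=\pi_X\bar F_{X_{1:n}}(x)$. Hence, under the assumptions of Theorem \ref{free} and with $0<\pi_X\le\pi_Y$,
\[
P(Y^*_{1:n}>x)\ge P(X^*_{1:n}>x)-\pi_X\Delta_n.
\]
The error term can be omitted whenever $P(X^*_{1:n}>x)\ge\pi_X/n$.

Finally, let $X_i$ and $Y_i$ be the claim sizes in two insurance portfolios satisfying the assumptions of Theorem \ref{par}. The value-at-risk of the largest claim at level $\gamma$ is its $\gamma$-quantile, and the expected shortfall is the average of its quantiles over $(\gamma,1)$. At every level $\gamma\in[1/n,1)$, both risk measures are at least as large for $X_{n:n}$ as for $Y_{n:n}$. This range contains all levels from the median upward, and no shape condition on the generators is needed.

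\end{document}
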